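\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf One Disturbance at a Time: A Short Derivation of the Freshness Objective for Scalar Networked LQR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a controller receives delayed and intermittent samples, its performance depends on how the samples are spaced. Etcibasi, Koksal, and Ekici made this precise for a nondegenerate scalar linear plant with i.i.d.\ zero-mean disturbances of finite variance and a fixed delay. For state-independent schedulers with a bounded starting time and bounded, stationary, ergodic intervals, the average-cost LQR problem reduces to minimizing a ratio of moments of the interval. We give a short, self-contained proof of this theorem. Each disturbance runs uncontrolled until a sample reports it, and is charged the value of a deterministic control problem. Bessel's inequality shows that no controller pays less than the sum of these charges, and superposition attains the sum. The proof needs no state estimator, separation theorem, Riccati equation, or closed-loop stability analysis. Optimality of the as-periodic-as-possible scheduler within the same class follows in a few lines.
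\end{abstract}

\section{Introduction}

A feedback loop that shares a network can transmit only a fraction of its measurements, so the transmission times become part of the control design. Age of Information (AoI)~\cite{kaul} is a common guide for choosing them. The designer's actual goal, however, is a closed-loop criterion such as the linear quadratic regulator (LQR) cost, and one would like to know which statistic of the schedule that criterion selects.

Champati, Mamduhi, Johansson, and Gross~\cite{champati} addressed this question for Gaussian vector plants with i.i.d.\ transmission times. They invoke certainty equivalence, write the estimation error in terms of the age, and average it with an extended renewal-reward theorem. Etcibasi, Koksal, and Ekici~\cite[Theorem~3]{source} treated scalar plants with a fixed delay, i.i.d.\ disturbances that need not be Gaussian, and stationary ergodic intervals $\Delta$ of finite support. For open-loop gain $a$, they found the objective $(\E[a^{2\Delta}]-1)/\E[\Delta]$ when $|a|\ne1$, and $\E[\Delta^2]/\E[\Delta]$ when $|a|=1$. They deduced that nearly periodic sampling is optimal under a rate limit. Related conclusions appear in sensor scheduling~\cite{shi} and in sampling for nonlinear age penalties~\cite{suncyr}.

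Both derivations pass through the estimation error. In~\cite{source}, the optimal controller comes from dynamic programming, and a Riccati identity converts its cost into a mean-square error; these two steps are taken from~\cite{separation}. The error is then expanded over each update cycle, an ergodic theorem is applied to cycle costs that depend on both the schedule and the noise, and nested sums are evaluated. The textbook completion of squares~\cite{astrom} can replace dynamic programming, but it still requires the Riccati solution, the estimator, and a stability estimate for the terminal term.

We avoid the estimation problem by adding up the cost over disturbances instead of over time. Treating each disturbance as a separate deterministic problem is a known idea in $\mathcal H_2$ control. It is the column-wise separability of system level synthesis~\cite{wang,anderson}, and it is close to the noise partition of Lamperski and Lessard~\cite{lamperski}. Our contribution is the proof that this idea gives here. First, a disturbance that goes unnoticed for $\ell$ steps has a price $V_\ell$ with $V_{\ell+1}=q+a^2V_\ell$, where $q$ is the state weight. This recursion accounts for both moment formulas. Second, Bessel's inequality makes these prices a lower bound for all controllers, including nonlinear ones, and the ergodic theorem is needed only for the intervals. Third, since the prices increase with $\ell$, one supporting line identifies the optimal scheduler. The theorem and its corollary belong to~\cite{source}. We do not treat that paper's correlated-disturbance model.

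Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} proves the theorem and the corollary, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

We work with the scalar plant of~\cite{source},
\begin{equation}\label{eq:plant}
X_{k+1}=aX_k+bU_k+W_k,\qquad k\ge0,
\end{equation}
where $\E[X_0^2]<\infty$ and the $W_k$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$. We assume $ab\sigma\ne0$. Otherwise the optimal average cost is the same for every schedule, and there is no scheduling problem.

The scheduler chooses $D_k\in\{0,1\}$. Let $t_0<t_1<\cdots$ be the times at which $D_k=1$, and let $\Delta_n=t_{n+1}-t_n$. The sample $X_{t_n}$ reaches the controller at time $t_n+\tau$, where $\tau\ge1$ is fixed. The input $U_k$ may be any square-integrable function of the samples received up to time $k$, their arrival times, and the earlier inputs.

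The scheduler is \emph{state-independent}: the sequence $D=\{D_k\}$, the sequence $\{W_k\}$, and $X_0$ are mutually independent. We take $t_0$ to be bounded. Some condition of this kind is implicit when~\cite{source} discards the initial transient, since for $|a|>1$ a heavy-tailed $t_0$ makes the average cost infinite.

For $q,r,p_{\max}>0$, write $C_N=\E\sum_{k=0}^{N-1}(qX_k^2+rU_k^2)$. The joint choice of scheduler and controller is the problem
\[
P_1:\quad \min\ \limsup_{N\to\infty}\frac{C_N}{N}
\qquad\text{s.t.}\quad \lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}D_k\le p_{\max}.
\]
We bound the lower limit of $C_N/N$ for every controller and attain the bound as a true limit. It therefore makes no difference whether $P_1$ is posed with $\limsup$ or, as in~\cite{source}, with $\lim$.

\section{Per-Disturbance Pricing under i.i.d.\ Disturbances}\label{sec:main}

We begin with a single unit disturbance in a noiseless plant. A \emph{response} is a real sequence $(x_j,u_j)_{j\ge0}$ with $x_0=1$ and $x_{j+1}=ax_j+bu_j$. Its cost is $\sum_{j\ge0}(qx_j^2+ru_j^2)$, and it is \emph{$\ell$-idle} if $u_j=0$ for $j<\ell$. Let $V_\ell$ be the infimum of the cost over $\ell$-idle responses. Clearly $V_\ell\ge q$.

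\begin{lemma}\label{lem:price}
Some response $(x^*,u^*)$ has cost $V_0<\infty$. With $u^*_j=0$ for $j<0$, the input $u_j=a^\ell u^*_{j-\ell}$ attains $V_\ell$. Moreover,
\begin{equation}\label{eq:recursion}
V_{\ell+1}=q+a^2V_\ell,\qquad \delta\triangleq V_1-V_0>0 .
\end{equation}
\end{lemma}

\begin{proof}
The cost is a squared Hilbert norm on square-summable sequences. The responses of finite cost form a closed affine subspace, which is nonempty because $u_0=-a/b$ brings the state to zero. Hence it has a point $(x^*,u^*)$ of least norm. By scaling, the least cost from any state $x$ is $V_0x^2$, attained by the input $xu^*$.

An $\ell$-idle response has $x_j=a^j$ for $j\le\ell$ and is unconstrained afterwards. This gives the stated input and $V_\ell=q\sum_{j<\ell}a^{2j}+a^{2\ell}V_0$, hence the recursion. Finally, $V_0\le q+ru^2+V_0(a+bu)^2$ for every real $u$. At $u=0$ the right side equals $V_1$ and has derivative $2abV_0\neq0$, so $V_0<V_1$.
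\end{proof}

Now return to the network. If $t_n\le i<t_{n+1}$, then $W_i$ enters the state at time $i+1$, and the first sample affected by it arrives at time $t_{n+1}+\tau$. It thus goes unnoticed for
\[
\ell_i\triangleq t_{n+1}+\tau-i-1
\]
steps. Over an interval of length $d$, these numbers are $\tau,\dots,\tau+d-1$, so we give the interval the price $F(d)\triangleq V_\tau+\dots+V_{\tau+d-1}$. By~\eqref{eq:recursion}, $V_\ell=(q-\delta a^{2\ell})/(1-a^2)$ if $|a|\ne1$, and $V_\ell=V_0+q\ell$ if $|a|=1$. Therefore
\begin{equation}\label{eq:F}
F(d)=
\begin{cases}
\dfrac{q}{1-a^2}\,d+\dfrac{\delta a^{2\tau}}{(1-a^2)^2}\,\bigl(a^{2d}-1\bigr), & |a|\ne1,\\[3mm]
\bigl(V_0+q\tau-\tfrac q2\bigr)\,d+\tfrac q2\,d^2, & |a|=1.
\end{cases}
\end{equation}
The main theorem says that the optimal LQR cost is $\sigma^2$ times the price per unit time.

\begin{theorem}[{\cite[Theorem~3]{source}}]\label{thm:main}
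In the model of Section~\ref{sec:model}, let $\{\Delta_n\}_{n\ge0}$ be stationary and ergodic with finite support, and write $\Delta=\Delta_0$. Then the communication rate is $1/\E[\Delta]$ almost surely, and the minimum of the average cost over all controllers is
\[
J^*=\sigma^2\,\frac{\E[F(\Delta)]}{\E[\Delta]} .
\]
Over such schedulers, $P_1$ is therefore equivalent to
\begin{align*}
P_3:\quad &\min\ \frac{\E[a^{2\Delta}]-1}{\E[\Delta]}
&&\text{s.t.}\quad \frac1{\E[\Delta]}\le p_{\max}, &&\text{if } |a|\ne1,\\
P_4:\quad &\min\ \frac{\E[\Delta^2]}{\E[\Delta]}
&&\text{s.t.}\quad \frac1{\E[\Delta]}\le p_{\max}, &&\text{if } |a|=1.
\end{align*}
That is, the feasible schedulers are the same, and $J^*$ is a strictly increasing affine function of the displayed objective.
\end{theorem}

\begin{proof}
In the first two steps we condition on the schedule, which does not change the joint law of $X_0$ and $\{W_k\}$. Write $\E_D$ and $C_N^D$ for the conditional expectation and cost.

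\medskip\noindent\emph{Step 1: every controller pays the prices.}
Take any controller, and set
\[
x_{k,i}=\E_D[X_kW_i]/\sigma^2,\qquad u_{k,i}=\E_D[U_kW_i]/\sigma^2 .
\]
Let $t_n\le i<t_{n+1}$. The vector $(X_0,\dots,X_i)$ is independent of $W_i$, and it determines $U_k$ for all $k<t_{n+1}+\tau$. Hence $x_{i,i}=0$, and $u_{k,i}=0$ for those $k$. Multiplying~\eqref{eq:plant} by $W_i/\sigma^2$ and applying $\E_D$ gives
\[
x_{i+1,i}=1,\qquad x_{k+1,i}=ax_{k,i}+bu_{k,i}\quad(k>i).
\]
So $(x_{k,i},u_{k,i})_{k>i}$ is an $\ell_i$-idle response. If $t_{n+1}+\tau\le N$, it stays $\ell_i$-idle when its part from time $N$ onward is replaced by the cheapest continuation. Thus
\[
V_{\ell_i}\le\sum_{k=i+1}^{N-1}\bigl(qx_{k,i}^2+ru_{k,i}^2\bigr)+V_0\,x_{N,i}^2 .
\]
The variables $W_i/\sigma$ are orthonormal, so Bessel's inequality gives $\sigma^2\sum_ix_{k,i}^2\le\E_D[X_k^2]$ and $\sigma^2\sum_iu_{k,i}^2\le\E_D[U_k^2]$. Summing over $i$ yields
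\begin{equation}\label{eq:lower}
C_N^D+V_0\,\E_D[X_N^2]\ \ge\ \sigma^2\sum_{n\ge0:\ t_{n+1}+\tau\le N}F(\Delta_n).
\end{equation}

\medskip\noindent\emph{Step 2: one controller pays no more.}
Treat the initial state as one more disturbance by setting $t_{-1}=-1$, $W_{-1}=X_0$, and $X_{-1}=U_{-1}=0$. Then~\eqref{eq:plant} holds at $k=-1$, and $\ell_i$ is defined for all $i\ge-1$. Iterating~\eqref{eq:plant} gives, for $n\ge-1$,
\[
Z_n\triangleq\sum_{i=t_n}^{t_{n+1}-1}a^{\ell_i}W_i
=a^\tau X_{t_{n+1}}-a^{\tau+\Delta_n}X_{t_n}-b\sum_{i=t_n}^{t_{n+1}-1}a^{\ell_i}U_i .
\]
The controller knows the right side at time $t_{n+1}+\tau$. With no knowledge of future arrivals, it can therefore apply
\begin{equation}\label{eq:controller}
U_k=\sum_{n\ge-1:\ t_{n+1}+\tau\le k}Z_n\,u^*_{k-t_{n+1}-\tau}
=\sum_{i=-1}^{k-1}W_i\,a^{\ell_i}u^*_{k-i-1-\ell_i}.
\end{equation}
By Lemma~\ref{lem:price} and linearity, the trajectory $(X,U)$ is then the sum over $i$ of $W_i$ times an optimal $\ell_i$-idle response started at time $i+1$. The $W_i$ are orthogonal, so the expected costs add:
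\begin{equation}\label{eq:upper}
C_N^D\ \le\ \sum_{i=-1}^{N-1}\E[W_i^2]\,V_{\ell_i}\ \le\ S+\sigma^2\sum_{n\ge0:\ t_n<N}F(\Delta_n).
\end{equation}
Here $S=\E[X_0^2]V_{t_0+\tau}+\sigma^2F(t_0)$ collects the terms with $i<t_0$, and it is bounded.

\medskip\noindent\emph{Step 3: averaging.}
Birkhoff's ergodic theorem states that $\frac1m\sum_{n<m}g(\Delta_n)\to\E[g(\Delta)]$ almost surely for every $g\ge0$. Taking $g(d)=d$ gives $t_m/m\to\E[\Delta]$, so the communication rate is $1/\E[\Delta]$. It also shows that each of the sums over $n$ in~\eqref{eq:lower} and~\eqref{eq:upper} runs over an initial segment $n<m$ with $m/N\to1/\E[\Delta]$. Taking $g=F$, we see that the right sides of~\eqref{eq:lower} and~\eqref{eq:upper}, divided by $N$, tend to $J^*$ almost surely. These quotients are bounded because $m\le N$, so their expectations also tend to $J^*$.

Hence $\limsup C_N/N\le J^*$ for the controller~\eqref{eq:controller}. For an arbitrary controller, put $\lambda=q/V_0\in(0,1]$ and note that
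\[
C_{N+1}\ge C_N+q\,\E[X_N^2]=(1-\lambda)\,C_N+\lambda\bigl(C_N+V_0\,\E[X_N^2]\bigr).
\]
By~\eqref{eq:lower}, $c=\liminf C_N/N$ satisfies $c=\infty$ or $c\ge(1-\lambda)c+\lambda J^*$. In both cases $c\ge J^*$, so the minimum is $J^*$.

Finally, substitute~\eqref{eq:F} into $J^*$. The term linear in $d$ contributes a constant, and the other term is a positive multiple of the objective of $P_3$ or $P_4$.
\end{proof}

The same prices determine the best scheduler, with no need to separate $|a|=1$ from $|a|\ne1$.

\begin{definition}[\cite{source}]
Let $p\in(0,1]$ and $d=\lfloor1/p\rfloor$. A scheduler is \emph{as periodic as possible with rate $p$} if $\Delta\in\{d,d+1\}$ almost surely and $\E[\Delta]=1/p$.
\end{definition}

\begin{corollary}[{\cite[Corollary~1]{source}}]
Among the schedulers of Theorem~\ref{thm:main}, the optimal ones are exactly those that are as periodic as possible with rate $p=\min\{p_{\max},1\}$.
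\end{corollary}

\begin{proof}
By~\eqref{eq:recursion}, $V_{\ell+1}-V_\ell=\delta a^{2\ell}>0$, so the increments $F(m+1)-F(m)=V_{\tau+m}$ strictly increase. Let $d=\lfloor 1/p\rfloor$ and $\beta=dV_{\tau+d}-F(d)>0$. Then $F(m)\ge mV_{\tau+d}-\beta$ for all integers $m\ge1$, with equality exactly for $m\in\{d,d+1\}$. Every feasible scheduler has $1/\E[\Delta]\le p$, so
\[
\frac{\E[F(\Delta)]}{\E[\Delta]}\ \ge\ V_{\tau+d}-\frac{\beta}{\E[\Delta]}\ \ge\ V_{\tau+d}-\beta p .
\]
Equality holds throughout exactly when $\Delta\in\{d,d+1\}$ almost surely and $\E[\Delta]=1/p$. Independent intervals with this law attain it.
\end{proof}

The proofs are now complete. We end the section by checking that the result does not depend on how the conventions of~\cite{source} are read.

\paragraph{Unbounded intervals and starting times.}
Boundedness was used only to take expectations in Step~3, and it suffices that $\E[S]$ and $\E[F(\Delta)]$ be finite. Indeed, both sums over $n$, divided by $N$, are at most $\frac1N\sum_{n<N}F(\Delta_n)$. These averages of identically distributed integrable variables are uniformly integrable, so the expectations still converge. If instead $\E[\Delta]<\infty=\E[F(\Delta)]$, then Fatou's lemma in Step~3 shows that every controller has infinite average cost.

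\paragraph{Samples equal to zero.}
In~\cite{source} the observation is written as $D_{k-\tau}X_{k-\tau}$, and the analysis treats arrivals as recognizable, as we have done. Suppose that a zero sample cannot be told from silence. The lower bound is unaffected. For the upper bound, add to~\eqref{eq:controller} the deterministic input that shifts $X_k$ by $\varepsilon2^{-k}$ for $k\ge1$. Each $X_k$ has at most countably many atoms, so for all but countably many $\varepsilon$ these shifted states are almost surely nonzero. The controller then detects their samples and subtracts the shift. Overlooking a sample $X_0=0$ does not change~\eqref{eq:controller}, and a square-summable perturbation does not change the average cost.

\paragraph{Timing.}
Equation~(12) of~\cite{source} still uses the old sample at the instant when the new one arrives. The intermediate constants there consequently correspond to delay $\tau+1$ in our notation. Theorem~\ref{thm:main} holds for every $\tau\ge1$, and neither $P_3$ nor $P_4$ involves $\tau$, so both timings are covered.

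\section{Conclusion}\label{sec:conclusion}

In the scalar model with i.i.d.\ disturbances and state-independent scheduling, the optimal LQR cost is a sum of prices, one for each disturbance. Each price depends only on how long the disturbance goes unnoticed, and one more unnoticed step changes it from $V$ to $q+a^2V$. Summing this recursion over an interval gives the exponential moment and the second moment found in~\cite{source}. The fact that the prices increase gives the optimality of nearly periodic sampling.

\end{document}
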